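# Shift bootstrap confidence intervals in nonparametric regression with errors of unknown memory

Claude

*Autonomous unpublished manuscript*

## Abstract

McMurry and Politis showed that, with a flat-top kernel and i.i.d. errors, the residual bootstrap is consistent in the Mallows metric at a bandwidth of optimal order, with no bias correction. This conclusion is extended to stationary errors by shifting the residuals in place of resampling them independently. The regression function has a known number of continuous derivatives. The partial sums of the errors grow regularly with an unknown index in $(0,1)$, and their increments satisfy moment conditions and a law of large numbers. Short, long and negative memory, non-normal limits and infinite variance are covered, and no limit law need exist. The pointwise intervals have asymptotically exact coverage, and the bandwidth is selected from the data. If the pilot bandwidth is chosen in advance to suit the regression function, exact coverage needs neither mixing nor ergodicity. Stationarity, a bound on the partial sums and a nondegeneracy condition are then enough.

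## 1 Introduction

This article concerns confidence intervals for the value $r(x)$ of a smooth regression function when little is known about the dependence among the errors. Such an interval must deal with the bias of the smoother, and it must also capture the distribution of the smoothed errors.

For independent errors the bias is the main difficulty. Härdle and Bowman [19] estimate it, and Härdle and Marron [20] reproduce it through an oversmoothed pilot. McMurry and Politis [27] observed that a flat-top kernel has bias $o(h^k)$ when $r$ has $k$ continuous derivatives. Their main theorem states that, for i.i.d. errors of finite variance and $h\asymp n^{-1/(2k+1)}$, the uncorrected residual bootstrap is consistent in the Mallows metric $d_2$. Later treatments of the bias include [2, 9, 17].

Dependence can change the rate of convergence [16] and make the limit non-normal [10]. Bühlmann [8], Wu and Zhao [31], Friedrich, Smeekes and Urbain [14], and Luo and Zhou [25] construct intervals or bands under weak dependence, using Gaussian approximations. Closest to our aim is Robinson [29], whose Studentization adapts to short, long and negative memory. His errors are linear in martingale differences, and the estimator is asymptotically normal.

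When the limit is not normal, the block bootstrap can fail even for a constant mean [22]. For that parametric problem block sampling is available [18], and Bai, Taqqu and Zhang [3] give a version that covers both long memory and heavy tails. They assume a functional limit theorem, together with Gaussian subordination or strong mixing.

We show that the conclusion of [27] holds without linearity, mixing or a limit law, once the resampling step is changed. There are three results.

* Under Assumptions 1–5 below, the bootstrap is consistent in the Mallows metric and its intervals are asymptotically exact (Theorem 2). Assumption 5 is the main condition. It asks for regular moments and a law of large numbers for sums of errors over sliding blocks. Every nondegenerate error distribution allowed in [27] satisfies it.
* For the same class of errors, a bandwidth of optimal order and a suitable pilot can be selected from the data (Theorem 1).
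* With a pilot bandwidth specified in advance, Assumption 5 can be dropped, and coverage remains exact provided the smoothed error is nondegenerate (Theorem 3). This includes cases where no method can estimate the sampling distribution consistently.

To our knowledge, no earlier interval for a smooth regression function has been shown to be valid in this generality. As in [27], the results concern a fixed function, a fixed interior point and a known $k$. Unlike the method of [27], ours uses a separate bandwidth for the pilot.

Several ideas are borrowed. Sliding a statistic along the data is the idea of subsampling [28] and of the test of Andrews [1]; shift tests for stationary series are studied in [21]. Giving the observed statistic a random position within the window is due to Besag and Clifford [4]. Comparing fits at different bandwidths goes back to Lepski [23], and the possibility of beating the minimax rate at every fixed function is studied in [7].

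Section 2 describes the estimator and the choice of bandwidths. Section 3 gives the bootstrap and the main theorem. Section 4 treats examples, and Section 5 contains the proofs.

## 2 Description of the Estimator

The data are $Y_i=r(x_i)+\epsilon_i$, $i=1,\dots,n$, with $0<x_1<\dots<x_n<1$. We fix a point $x\in(0,1)$, an integer $k\ge1$ and an exponent $p\in[1,\infty)$, and write $\|Z\|_p=(E|Z|^p)^{1/p}$. The choice $p=2$ corresponds to [27], while $p=1$ admits infinite variance.

Put $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ otherwise. The Gasser–Müller estimator [15] with bandwidth $g$ is

$$\hat r_g(y)=\sum_{i=1}^n w_i(y,g)Y_i,\qquad w_i(y,g)=\frac1g\int_{s_{i-1}}^{s_i}K\Big(\frac{y-u}{g}\Big)du. \tag{1}$$

We use flat-top kernels [26] with compactly supported Fourier transform, such as the kernel in the simulations of [27].

**Definition 1** *The kernel is $K(u)=(2\pi)^{-1}\int\lambda(s)e^{-isu}ds$, where $\lambda$ is real, even, infinitely differentiable, compactly supported, and equal to $1$ on $[-c_0,c_0]$ for some $c_0>0$.*

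Thus $K$ is an even Schwartz function with integral one, and all its moments of positive order vanish.

**Assumption 1** *We have $x_i=F^{-1}((i-1/2)/n)$, where $F$ has a positive Lipschitz density $f$ on $[0,1]$.*

**Assumption 2** *The errors are $\epsilon_i=\sigma(x_i)\xi_i$, where $\sigma$ is positive and Lipschitz on $[0,1]$, and $(\xi_i)_{i\in\mathbb Z}$ is strictly stationary with mean zero. Its partial sums, defined on $\mathbb Z$ by $S_0=0$ and $S_m-S_{m-1}=\xi_m$, satisfy*

$$\|S_m\|_p\le C\,a(m),\qquad m\ge1,$$

*where $a$ is positive, continuous and regularly varying at infinity with index $H\in(0,1)$.*

**Assumption 3** *The function $r$ is Lipschitz on $[0,1]$ and has $k$ continuous derivatives on $[x-2\eta,x+2\eta]\subset(0,1)$ for some $\eta>0$.*

Neither $a$ nor $H$ is assumed known. Put $v(N)=a(N)/N$. We will see that the stochastic error of $\hat r_g(x)$ is $O_P(v(ng))$.

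**Assumption 4** *The bandwidth $\hat h$ may depend on the data. It satisfies $\hat h/h\to_P1$ for a deterministic sequence $h=h_n$ with $nh\to\infty$ and $h^k=O(\tau_n)$, where $\tau_n=v(nh)$.*

We say that $h$ has *optimal order* if $h^k\asymp\tau_n$, so that the noise balances the worst-case bias. For i.i.d. errors of finite variance this means $h\asymp n^{-1/(2k+1)}$ and $\tau_n=(nh)^{-1/2}$, as in [27].

For $N\ge1$, $t\in\mathbb Z$ and $u\in\mathbb R$, let

$$W_{N,t}(u)=\frac{S_{t+\lfloor Nu\rfloor}-S_t}{a(N)}.$$

A *block statistic* is a combination $\Lambda_N(t)=\sum_{l=1}^d c_lW_{N,t}(u_l)$ with $d$, $c_l$ and $u_l$ fixed.

**Assumption 5**

*(i) The variables $|S_m/a(m)|^p$, $m\ge1$, are uniformly integrable, and $\liminf_m\|S_m\|_p/a(m)>0$.*

*(ii) For every block statistic, $\|\Lambda_N(0)\|_p$ converges as $N\to\infty$.*

*(iii) For every block statistic and every bounded Lipschitz function $\psi$,*

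$$\frac1M\sum_{t=1}^M\psi(\Lambda_N(t))-E\psi(\Lambda_N(0))\to_P0\quad\text{whenever } N\to\infty\text{ and }M/N\to\infty .$$

Section 4 gives simple sufficient conditions.

We now select the bandwidths. Let $i_0=\lceil nF(x)\rceil$, $L=\lfloor n/\log n\rfloor$ and $I=\{1\le i\le n:|i-i_0|\le2L\}$. Define

$$\|\phi\|_I=\Big(\frac1{|I|}\sum_{i\in I}|\phi(x_i)|^p\Big)^{1/p},\qquad D(g)=\|\hat r_g-\hat r_{2g}\|_I .$$

Because the bias is $o(g^k)$, the statistic $D(g)$ measures only noise at every fixed multiple of the optimal bandwidth. For any constant $\kappa>0$, take

$$\hat h=\max\{g\in[1/n,\,1/\log n]:\ D(g)\ge\kappa g^k\}, \tag{2}$$

with $\hat h=1/n$ if the set is empty.

The pilot bandwidth is found by doubling $\hat h$ for as long as $D$ keeps falling geometrically. Put $D_j=D(2^j\hat h)$ and $\hat\rho=\{1+\min(1,D_1/D_0)\}/2$, with $\hat\rho=1$ if $D_0=0$. Let

$$\hat J=\min\{j\ge1:\ D_j>\hat\rho^{\,j}D_0\ \text{ or }\ 2^j\ge\log n\},\qquad \hat g=2^{\hat J}\hat h. \tag{3}$$

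**Theorem 1** *Suppose that Assumptions 1–3 and 5 hold.*

*(a) The bandwidth (2) satisfies Assumption 4 with a sequence $h$ of optimal order.*

*(b) For any $\hat h$ satisfying Assumption 4, the pilot given by (3) satisfies*

$$\|\hat r_{\hat g}-r\|_I=o_P(\tau_n). \tag{4}$$

**Remark:** Although $\hat g$ exceeds $\hat h$, the pilot loses no accuracy. By (4), its average error near $x$ is of smaller order than the error of $\hat r_h$. This matters because residuals from $\hat r_h$ have lost the low frequencies of the noise, and these frequencies govern the distribution of $\hat r_h(x)$.

## 3 Bootstrap Confidence Intervals

The algorithm has six steps.

1. Choose $\hat h$, for instance by (2), and compute $\hat r_{\hat h}$.
2. Choose $\hat g$ by (3).
3. Put $\hat\epsilon_i=Y_i-\hat r_{\hat g}(x_i)$ for $i\in I$, and $\hat\epsilon_i=0$ for all other integers $i$.
4. Draw $U$ uniformly from $\{1,\dots,L\}$, independently of the errors, and put $\mathcal T=\{1-U,\dots,L-U\}$. This is done only once.
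5. Draw a lag $T^*$ uniformly from $\mathcal T$, and put $Y_i^*=\hat r_{\hat h}(x_i)+\hat\epsilon_{i+T^*}$.
6. Apply (1) to the $Y_i^*$ with bandwidth $\hat h$, obtaining $\hat r^*_{\hat h}(x)$.

Starred probabilities are conditional on the data and on $U$. The bootstrap distribution of $\hat r^*_{\hat h}(x)-E^*\hat r^*_{\hat h}(x)$ is the empirical distribution of the $L$ numbers

$$R_t=B_t-\frac1L\sum_{t'\in\mathcal T}B_{t'},\qquad B_t=\sum_{i=1}^n w_i(x,\hat h)\,\hat\epsilon_{i+t},\qquad t\in\mathcal T .$$

Let $G^*$ be its distribution function, and let $q^*(\beta)=\inf\{y:G^*(y)\ge\beta\}$. For $\alpha\in(0,1)$ the confidence interval is

$$\mathcal C_n=\big[\hat r_{\hat h}(x)-q^*(1-\alpha/2),\ \hat r_{\hat h}(x)-q^*(\alpha/2)\big].$$

Write $d_p$ for the Mallows metric of order $p$.

**Theorem 2** *Under Assumptions 1–5, $\hat r_{\hat h}(x)-\hat r_h(x)=o_P(\tau_n)$ and*

$$d_p\Big(\tau_n^{-1}[\hat r_h(x)-r(x)],\ \tau_n^{-1}[\hat r^*_{\hat h}(x)-E^*\hat r^*_{\hat h}(x)]\Big)\to_P0. \tag{5}$$

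*Moreover,*

$$P\{r(x)\in\mathcal C_n\}\to1-\alpha,\qquad \operatorname{length}(\mathcal C_n)=O_P(\tau_n), \tag{6}$$

*and the probability of missing $r(x)$ on each side tends to $\alpha/2$.*

For i.i.d. errors, $p=2$ and $\hat h=h\asymp n^{-1/(2k+1)}$, relation (5) is the conclusion of Theorem 2 of [27], now for shifted residuals. Some change of resampling scheme is unavoidable, since independent resampling ignores the correlations.

Coverage holds much more widely if the pilot bandwidth is supplied. Let

$$\omega(g)=g+\sup\{|r^{(k)}(y)-r^{(k)}(y')|:\ y,y'\in[x-2\eta,x+2\eta],\ |y-y'|\le g\},$$

and consider deterministic factors $b_n$ with

$$b_n\to\infty,\qquad b_n\le\log n,\qquad (b_nh)^k\omega(b_nh)=o(\tau_n). \tag{7}$$

For each $r$ satisfying Assumption 3, any sufficiently slow sequence satisfies (7). If $r^{(k)}$ is Hölder continuous near $x$, with any exponent, then $b_n=\log n$ will do.

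**Theorem 3** *Suppose that Assumptions 1–4 hold, and replace Step 2 by $\hat g=b_n\hat h$ with $b_n$ as in (7).*

*(a) If*

$$\lim_{\delta\to0}\limsup_{n\to\infty}P\{|\hat r_h(x)-E\hat r_h(x)|\le\delta\tau_n\}=0, \tag{8}$$

*then (6) holds, and the probability of missing on each side tends to $\alpha/2$.*

*(b) If Assumption 5(iii) holds, then (5) holds with the Prokhorov metric in place of $d_p$.*

Condition (8) says only that $\tau_n$ is the exact order of the stochastic error. Part (b) applies to every strongly mixing sequence satisfying Assumption 2, whether or not it obeys a central limit theorem.

**Remark:** Neither theorem assumes that limit distributions are continuous. The kernel supplies this property. The smoothed noise is an entire function of the lag, so it cannot stay at one level for a positive fraction of the time (Lemma 6).

**Remark:** Two restrictions cannot be removed by any method. First, $H=1$ would allow a common random constant to be added to all errors, and this cannot be told apart from a shift of $r$. Second, (5) cannot hold in general without Assumption 5(iii). Let $\xi_i=Z\xi_i'$, with $\xi_i'$ i.i.d. normal and $Z$ independent and uniform on $\{1,2\}$. A method that is consistent for both $Z\equiv1$ and $Z\equiv2$ converges to a normal law, whereas the sampling distribution is a scale mixture. Theorem 3(a) still applies to this example.

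The length in (6) cannot be improved in general, even if coverage is required only for each fixed function. The following bound combines the two-point argument of Low [24] with Baire's theorem.

**Proposition 1** *Let Assumption 1 hold, and let the errors be fractional Gaussian noise with index $H\in(0,1)$. Let $\mathcal C_n'$ be closed intervals, possibly randomized, with $\liminf_nP_r\{r(x)\in\mathcal C_n'\}\ge1-\alpha>1/2$ for every $r\in C^k[0,1]$. Then for some $r_0\in C^k[0,1]$ and $\delta>0$,*

$$\liminf_nP_{r_0}\big\{\operatorname{length}(\mathcal C_n')\ge\delta n^{-k(1-H)/(k+1-H)}\big\}>0 .$$

The interval $\mathcal C_n$ with bandwidth (2) attains this rate for every $H$, without knowledge of $H$.

## 4 Examples

**Proposition 2** *Suppose that Assumption 2 holds. Convergence of $W_{N,0}$ below means convergence of finite-dimensional distributions on $[0,\infty)$.*

*(a) Assumption 5(ii) holds if $p=2$ and $\|S_m\|_2\sim a(m)$. It also holds, for any $p$, if Assumption 5(i) holds and $W_{N,0}$ converges.*

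*(b) Assumption 5(iii) holds if $(\xi_i)$ is strongly mixing. It also holds if every sequence $N\to\infty$ has a subsequence along which $W_{N,0}$ converges to a process with ergodic increments.*

**EXAMPLE I:** Suppose that $a(m)\sim\|S_m\|_2$ and that $W_{N,0}$ converges to a Brownian motion, a fractional Brownian motion or a Hermite process with unit variance at time one. The increments of these limits are stationary functionals of white noise, and so are ergodic. Convergence of second moments gives uniform integrability. Hence Assumption 5 holds for both $p=1$ and $p=2$. This covers i.i.d. errors of finite positive variance, the linear processes of [11], and the long-memory functions of Gaussian sequences, of any Hermite rank, in [13, 30].

**EXAMPLE II:** Let the $\xi_i$ be i.i.d., centered, and in the domain of attraction of a stable law of index $\theta\in(1,2)$. With the usual norming, $H=1/\theta$ and the limit is a Lévy process. The moments of $S_m/a(m)$ of order below $\theta$ are bounded [12], so Assumption 5 holds with $p=1$. It also holds for linear fractional stable noise with $\theta\in(1,2)$, which is a moving average with exactly self-similar sums. Thus the single procedure with $p=1$ is valid throughout Examples I and II.

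**EXAMPLE III:** Fix $H\in(1/2,1)$ and let $\xi=\xi'+\xi''$ with independent summands. Here $\xi'$ is Gaussian, with partial sums of variance asymptotic to $m^{2H}(2+\sin\log\log m)$. The sequence $\xi''$ is the centered square of a Gaussian sequence with covariances asymptotic to $j^{H-1}$. Take $p=2$ and $a(m)\sim\|S_m\|_2$.

The subsequential limits of $W_{N,0}$ are weighted sums of a fractional Brownian motion and an independent Rosenblatt process. They have unit variance at time one. Their increments are stationary functionals of a bivariate white noise, and so are ergodic. The weights depend on the subsequence, so $S_m/a(m)$ has no limit law. Assumption 5 holds nonetheless.

**EXAMPLE IV:** Let $\xi_i=\sum_{l\ge1}2^{-l/2}\cos(2^{-l}i+\Theta_l)$, with $\Theta_l$ independent and uniform on $[0,2\pi]$. This sequence is almost periodic and is not mixing. Since $|S_m|\le\sum_l2^{-l/2}\min(m,\pi2^l)\le C\sqrt m$, Assumption 2 holds with $a(m)=\sqrt m$. For large $N$, Poisson summation gives

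$$N^{-1/2}\sum_jK(j/N)\xi_j=\sum_{l\ge1}(2^{-l}N)^{1/2}\lambda(2^{-l}N)\cos\Theta_l .$$

One of these independent terms has amplitude at least $(c_0/2)^{1/2}$. Together with Lemma 3 below, this gives (8), so Theorem 3(a) applies. The right side is bounded uniformly in $N$, so the estimator is not asymptotically normal along any subsequence.

## 5 Technical Proofs

Constants $C$ and $c$ may change from line to line. Potter's bounds [6, Theorem 1.5.6] state that $a(m)/a(N)\le C_\delta\max\{(m/N)^{H-\delta},(m/N)^{H+\delta}\}$ for $\delta>0$ and $m,N\ge1$. Hence, for $j\in\mathbb Z$ and $b,N\ge1$,

$$\|S_j\|_p\le Ca(N)\max\{(|j|/N)^{H/2},|j|/N\},\qquad v(bN)\le Cb^{-(1-H)/2}v(N). \tag{9}$$

Under Assumption 4 we get $h^k\le C(nh)^{-(1-H)/2}$, so $h=O(n^{-c})$ for some $c>0$. Since also $n\tau_n=a(nh)/h$,

$$h\log n\to0,\qquad L/(nh)\to\infty,\qquad 1/n=o(\tau_n). \tag{10}$$

Four lemmas precede the proof of Theorem 1. The first is a quantitative form of the bias bound in [27].

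**Lemma 1** *For $|y-x|\le\eta$ and $0<g\le1$, we have $|E\hat r_g(y)-r(y)|\le C\{g^k\omega(g)+1/n\}$.*

PROOF: Write $K_g(u)=K(u/g)/g$. The cells $[s_{i-1},s_i]$ have length $O(1/n)$ and $r$ is Lipschitz, so $E\hat r_g(y)=\int_0^1r(u)K_g(y-u)du+O(1/n)$.

Let $P_y$ be the Taylor polynomial of $r$ at $y$ of degree $k$. The moment properties of $K$ give $\int_{\mathbb R}P_y(u)K_g(y-u)du=r(y)$. For $|u-y|\le\eta$,

$$|r(u)-P_y(u)|\le|u-y|^k(1+|u-y|/g)\,\omega(g),$$

so this region contributes $O(g^k\omega(g))$ to the difference of the two integrals. The region $|u-y|>\eta$ contributes $O(g^{k+1})$ to each integral, by the rapid decay of $K$. $\square$

**Lemma 2** *Let $c_j=O(j^{-2})$ as $|j|\to\infty$, and for $N\ge1$ put $|c|_N=N\sum_j|c_j-c_{j+1}|(1+|j|/N)$. Then $\|\sum_jc_j\xi_{t+j}\|_p\le C|c|_Nv(N)$ for every $t$.*

PROOF: Summation by parts gives $\sum_jc_j\xi_{t+j}=\sum_j(c_j-c_{j+1})(S_{t+j}-S_t)$. The boundary terms vanish because $\|S_j\|_p=O(|j|)$. Now apply (9). $\square$

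For a real Schwartz function $\phi$, define the stationary sequences

$$A^\phi_N(t)=\frac1N\sum_j\phi(j/N)\xi_{t+j},\qquad X^\phi_N(t)=\frac{A_N^\phi(t)}{v(N)}=-\int\phi'(u)W_{N,t}(u)\,du. \tag{11}$$

The last equality is the same summation by parts. By (9), $\|X_N^\phi(t)\|_p\le C$. Also,

$$\sum_{t=1}^MA^K_N(t)=\frac1N\sum_jK(j/N)(S_{M+j}-S_j),\qquad\text{so}\qquad\Big\|\frac1M\sum_{t=1}^MX^K_N(t)\Big\|_p\le C\frac{v(M)}{v(N)}. \tag{12}$$

The next lemma compares (11) with the noise in the estimator and in the bootstrap, namely

$$Z_g(y)=\sum_iw_i(y,g)\epsilon_i,\qquad V_g(t)=\sum_{i:\,i+t\in I}w_i(x,g)\epsilon_{i+t}.$$

Put $m(y)=\lceil nF(y)\rceil$, so that $m(x)=i_0$ and $m(x_i)=i$.

**Lemma 3** *Let $ng_n^-\to\infty$ and $g_n^+\to0$, and write $N=ngf(x)$. Uniformly in $g\in[g_n^-,g_n^+]$ and $y\in\{x\}\cup\{x_i:i\in I\}$,*

$$\|Z_g(y)-\sigma(x)A^K_N(m(y))\|_p=o(v(ng)), \tag{13}$$

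$$\Big\|\sup_{g\le s\le2g}\big(|Z_s(y)|+|s\,\partial_sZ_s(y)|\big)\Big\|_p\le Cv(ng). \tag{14}$$

*If $g_n^+\log n\to0$, the same bounds hold for $V_g(t)$, uniformly in $|t|<L$, with $i_0+t$ in place of $m(y)$.*

PROOF: We prove (13) with an arbitrary even Schwartz function $\phi$ in place of $K$. It suffices to consider arbitrary admissible sequences $g,y,t$, taking $t=0$ for $Z$ and $y=x$ for $V$. With $m=m(y)$, both sums have the form $\sum_jc_j\xi_{m+t+j}$, where

$$c_j=w_{m+j}\,\sigma(x_{m+t+j})\quad\text{for }j_-\le j\le j_+,\qquad c_j=0\quad\text{otherwise}.$$

In both cases $j_\pm/N\to\pm\infty$, $y\to x$ and $t/n\to0$.

Write $i=m+j$, $\Delta_i=s_i-s_{i-1}$ and $e_j=(1+|j|/N)^{-3}$. For $u$ in the $i$th or $(i+1)$th cell, $F(u)-F(y)=j/n+O(1/n)$. Hence $1+|u-y|/g\ge c(1+|j|/N)$, and $(u-y)/g\to z$ whenever $j/N\to z$. In particular $|w_i|\le Ce_j/N$.

Since $F^{-1}$ has a Lipschitz derivative, for $2\le i\le n-2$ we have $\Delta_i=1/(nf(x_i))+O(n^{-2})$ and $\Delta_{i+1}-\Delta_i=O(n^{-2})$. Apply the mean value theorem to

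$$w_i=\frac{\Delta_i}g\int_0^1\phi\Big(\frac{s_{i-1}+\theta\Delta_i-y}g\Big)d\theta .$$

For these $i$ we obtain, with some $u\in[s_{i-1},s_{i+1}]$,

$$w_{i+1}-w_i=(\Delta_i/g)^2\phi'((u-y)/g)+O(gN^{-2}e_j).$$

The increments of $\sigma(x_{i+t})$ are $O(1/n)$, so they add $O(gN^{-2}e_j)$ to $c_{j+1}-c_j$.

It follows that $N^2|c_{j+1}-c_j|\le Ce_j$, apart from at most four indices adjacent to $j_\pm$. Also $N^2(c_{j+1}-c_j)\to\sigma(x)\phi'(z)$ for $j=\lfloor Nz\rfloor$ and fixed $z$. The sequence $c_j^\circ=\sigma(x)\phi(j/N)/N$ has the same two properties. Each exceptional index contributes at most $C(1+|j|/N)^{-2}\to0$ to $|c-c^\circ|_N$. Writing the remaining sum as an integral in $z$, dominated convergence gives $|c-c^\circ|_N\to0$. Lemma 2 now yields (13).

Let $Z^\phi$ denote the sum formed with kernel $\phi$. We have shown in particular that $\|Z_s^\phi(y)\|_p\le Cv(ns)$ for $s\in[g_n^-,2g_n^+]$. Moreover $s\,\partial_sZ_s^\phi=Z_s^{\tilde\phi}$, where $\tilde\phi(u)=-\phi(u)-u\phi'(u)$ is again even and Schwartz. Therefore

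$$\sup_{g\le s\le2g}|Z_s^\phi|\le|Z_g^\phi|+\int_g^{2g}|Z_s^{\tilde\phi}|\,\frac{ds}s .$$

Taking norms with $\phi=K$ and $\phi=\tilde K$ gives (14). The argument for $V$ is identical. $\square$

Let $K_0(u)=K(u)-K(u/2)/2$, so that $A_N^{K_0}=A_N^K-A_{2N}^K$.

**Lemma 4** *Let $\phi$ be a real Schwartz function, and let $N\to\infty$ and $M/N\to\infty$.*

*(a) Under Assumption 5(iii), $M^{-1}\sum_{t=1}^M\psi(X_N^\phi(t))-E\psi(X_N^\phi(0))\to_P0$ for every bounded Lipschitz $\psi$.*

*(b) Under Assumption 5, the variables $|X_N^\phi(0)|^p$ are uniformly integrable, $\|X_N^\phi(0)\|_p$ has a limit $\gamma(\phi)$, and $M^{-1}\sum_{t=1}^M|X_N^\phi(t)|^p\to_P\gamma(\phi)^p$. Both $\gamma(K)$ and $\gamma(K_0)$ are positive.*

PROOF: By (9), $\|W_{N,t}(u)\|_p\le C(1+|u|)$, and

$$\|W_{N,t}(u)-W_{N,t}(u')\|_p\le C(|u-u'|+1/N)^{H/2}\qquad\text{for }|u-u'|\le1 .$$

Truncate the integral in (11) and replace it by a Riemann sum. For each $\delta>0$ this gives a block statistic with $\limsup_N\|X_N^\phi(t)-\Lambda_N(t)\|_p\le\delta$, where the norm does not depend on $t$. Part (a) follows.

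By Assumption 5(i) and (ii), the $p$th powers of a block statistic are uniformly integrable and its norm converges. The approximation transfers both properties to $X_N^\phi$. The law of large numbers for $p$th powers follows from (a) by truncation.

For positivity, fix $\delta>0$ and use the identity in (12) with $N=\delta M$. We have $\|S_{M+j}-S_j-S_M\|_p\le2\|S_j\|_p$ and $N^{-1}\sum_jK(j/N)\to1$. By (9),

$$(1-o(1))\|S_M\|_p\le Mv(N)\|X_N^K(0)\|_p+Ca(N),$$

with $C$ independent of $\delta$. Dividing by $a(M)$ gives

$$0<\liminf_M\|S_M\|_p/a(M)\le\delta^{H-1}\gamma(K)+C\delta^H .$$

As $\delta$ is arbitrary, $\gamma(K)>0$. The triangle inequality then gives $\gamma(K_0)\ge(1-2^{H-1})\gamma(K)>0$. $\square$

PROOF OF THEOREM 1: Put $\kappa_0=\sigma(x)f(x)^{H-1}\gamma(K_0)>0$. For any deterministic $h$ as in Assumption 4, we claim that

$$D(bh)/\tau_n\to_P\kappa_0b^{H-1},\quad\text{uniformly for $b$ in compact subsets of }(0,\infty). \tag{15}$$

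By Lemma 1 and (10), the bias contributes $o(\tau_n)$, uniformly in such $b$. For fixed $b$, relation (13) replaces $Z_{bh}(x_i)-Z_{2bh}(x_i)$ by $\sigma(x)A_N^{K_0}(i)$ with $N=nbhf(x)$. Since $v(N)/\tau_n\to(bf(x))^{H-1}$, Lemma 4(b) gives the limit. By (14), the map $b\mapsto\|Z_{bh}-Z_{2bh}\|_I/\tau_n$ has Lipschitz constant $O_P(1)$ on compact sets. This proves (15).

(a) By continuity, for large $n$ the equation $\kappa h^k=\kappa_0v(nh)$ has a solution $h\in[1/n,1]$. If $nh$ were bounded along a subsequence, the left side would tend to zero and the right side would not. So $nh\to\infty$, and $h$ has optimal order.

By (15), $D(bh)/\{\kappa(bh)^k\}\to_Pb^{H-1-k}$ uniformly on compact sets. Fix $b>1$ and an integer $J$ with $2^J>b$. With probability tending to one, $\hat h\ge h/b$ and $\hat h\notin[bh,2^Jh]$.

It remains to exclude larger values. For large $n$, Lemma 1 and (10) show that the bias contributes at most $\kappa g^k/2$ to $D(g)$, for all $g\in[h,1/\log n]$. If $j\ge0$ and $2^jh\le1/\log n$, then (14) and (9) give

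$$E\sup_{2^jh\le g\le2^{j+1}h}\|Z_g-Z_{2g}\|_I\le C\tau_n\le Ch^k .$$

By Markov's inequality, $P(\hat h>2^Jh)\le C\sum_{j\ge J}2^{-jk}$. Letting $J\to\infty$ proves $\hat h/h\to_P1$.

(b) Put $\rho=2^{H-1}<1$. By (15), $D_j/\tau_n\to_P\kappa_0\rho^j$ for each fixed $j$. Hence $\hat\rho\to_P(1+\rho)/2>\rho$, and so $\hat J\to_P\infty$.

Fix $l\ge1$ and put $\rho_1=(3+\rho)/4$. With probability tending to one, we have $\hat J\ge l$, $\hat\rho\le\rho_1$, $D_0\le2\kappa_0\tau_n$ and $h/2\le\hat h\le2h$. On this event, the triangle inequality and the definition of $\hat J$ give

$$\|\hat r_{\hat g}-r\|_I\le\|\hat r_{2^l\hat h}-r\|_I+\sum_{j=l}^{\hat J-1}D_j\le o(\tau_n)+\sup_{2^{l-1}h\le g\le2^{l+1}h}\|Z_g\|_I+\frac{2\kappa_0\rho_1^l}{1-\rho_1}\tau_n .$$

The $o(\tau_n)$ term is the bias from Lemma 1. Apply (14) on $[h,1/\log n]$, together with (9). For large $n$ the supremum has expectation at most $C2^{-l(1-H)/2}\tau_n$, with $C$ independent of $l$. Let $n\to\infty$ and then $l\to\infty$. $\square$

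Two more lemmas are needed for Theorems 2 and 3. Until those theorems are proved, put

$$N=nhf(x),\qquad \nu=\sigma(x)v(N),\qquad X_t=X_N^K(i_0+t).$$

The ratio $\nu/\tau_n$ has a finite positive limit. By stationarity,

$$(X_{1-U},\dots,X_{L-U})\text{ is independent of $U$ and distributed as }(X_N^K(1),\dots,X_N^K(L)). \tag{16}$$

**Lemma 5** *Suppose that Assumptions 1–4 hold and that the pilot satisfies (4). Then $\hat r_{\hat h}(x)-\hat r_h(x)=o_P(\tau_n)$, and*

$$\big\|\nu^{-1}[\hat r_h(x)-r(x)]-X_0\big\|_p\to0,\qquad\frac1L\sum_{t\in\mathcal T}|R_t/\nu-X_t|^p\to_P0 .$$

PROOF: By Lemma 1 and (10), the bias is $o(\tau_n)$ uniformly over bandwidths in $[h/2,2h]$. When $\hat h$ lies in this range,

$$|Z_{\hat h}(x)-Z_h(x)|\le|\log(\hat h/h)|\sup_{h/2\le s\le2h}|s\,\partial_sZ_s(x)| .$$

The first two assertions now follow from (14) and (13).

For the third, write

$$B_t=V_{\hat h}(t)+\sum_{i:\,i+t\in I}w_i(x,\hat h)\,(r-\hat r_{\hat g})(x_{i+t}).$$

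We have $\sum_i|w_i(x,\hat h)|\le\int|K|$ and $|I|\le5L$. Minkowski's inequality therefore gives

$$\Big(\frac1L\sum_{t\in\mathcal T}|B_t-V_{\hat h}(t)|^p\Big)^{1/p}\le C\|\hat r_{\hat g}-r\|_I=o_P(\tau_n).$$

Applying Lemma 3 to $V$ in the same way as to $Z$, we get $L^{-1}\sum_{|t|<L}|V_{\hat h}(t)/\nu-X_t|^p\to_P0$. This proves the third assertion with $B_t$ in place of $R_t$. Finally, (16), (12), (9) and (10) show that $L^{-1}\sum_{t\in\mathcal T}X_t\to_P0$, so the centering is negligible. $\square$

**Lemma 6** *Suppose that Assumptions 1–4 hold, together with either (8) or Assumption 5. Then, for every sequence $\delta_n\to0$,*

$$\sup_{y\in\mathbb R}\frac1L\#\{t\in\mathcal T:|X_t-y|\le\delta_n\}\to_P0 .$$

PROOF: Let $Q_n(M)=\sup_yM^{-1}\#\{1\le t\le M:|X_N^K(t)-y|\le\delta_n\}$. Covering $\{1,\dots,L\}$ by blocks of length $\lfloor N\rfloor$ gives $EQ_n(L)\le2EQ_n(\lfloor N\rfloor)$. By (16), it suffices to show that every subsequence has a further subsequence along which $EQ_n(\lfloor N\rfloor)\to0$.

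As $\lambda$ is smooth with compact support, $K$ is entire. Integration by parts gives $\sup_{|z|\le T}|K'(u-z)|\le C_T(1+|u|)^{-3}$ for real $u$ and complex $z$. Define

$$\zeta_n(z)=-\int K'(u-z)W_{N,0}(u)\,du,\qquad\Gamma_n=\int(1+|u|)^{-3}|W_{N,0}(u)|\,du .$$

Then $E\Gamma_n\le C$ and $\sup_{|z|\le T}|\zeta_n(z)|\le C_T\Gamma_n$. The function $\zeta_n$ is entire and real on the real line. Summation by parts shows that $\zeta_n(t/N)=X_N^K(t)$ for all integers $t$.

By Montel's theorem, the laws of $\zeta_n$ are tight in the space of entire functions with locally uniform convergence. Pass to a subsequence and use Skorokhod's representation, so that $\zeta_n\to\zeta$ almost surely with $\zeta$ entire. We show that $\zeta$ is almost surely nonconstant.

Relation (12) with $M=\lfloor TN\rfloor$ and Fatou's lemma give

$$E\Big|\frac1T\int_0^T\zeta(u)\,du\Big|\le CT^{H-1}.$$

Letting $T\to\infty$ shows that, almost surely, $\zeta$ can be constant only if it is identically zero.

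Under (8), relation (13) gives $P\{\zeta(0)=0\}=0$, which excludes this case.

Under Assumption 5, Lemma 4(b) gives $\|\zeta(0)\|_p=\gamma(K)>0$. Hence $\mu=E\psi(\zeta(0))>0$ for $\psi(y)=\min(1,|y|)$. Choose $T_n\to\infty$ so slowly that $1\{\zeta\equiv0\}\sup_{[0,T_n]}|\zeta_n|\to_P0$. By Lemma 4(a), the average of $\psi(\zeta_n(t/N))$ over $1\le t\le T_nN$ tends to $\mu$ in probability. These two facts force $P\{\zeta\equiv0\}=0$.

A nonconstant entire function takes each value only finitely often on $[0,1]$. So the image under $\zeta$ of Lebesgue measure on $[0,1]$ has a continuous distribution function. The empirical distribution of $\zeta_n(t/N)$, $1\le t\le\lfloor N\rfloor$, converges weakly to this image. By Pólya's theorem the distribution functions converge uniformly. Thus $Q_n(\lfloor N\rfloor)\to0$ almost surely, and bounded convergence finishes the proof. $\square$

PROOF OF THEOREM 2: By Theorem 1(b), Lemma 5 applies. For (5) it therefore suffices to show that the $d_p$ distance between the law of $X_0$ and the empirical law of $(X_t)_{t\in\mathcal T}$ tends to zero in probability. By (16), we may use $X_N^K(1),\dots,X_N^K(L)$ for the latter.

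Given any subsequence, choose a further one along which the law of $X_0$ converges weakly to some $G$. By Lemma 4(b), $G$ has $p$th absolute moment $\gamma(K)^p$. Apply Lemma 4(a) to a countable convergence-determining family of bounded Lipschitz functions, and Lemma 4(b) to the $p$th powers. Along a further subsequence, almost surely, the empirical law converges weakly to $G$ and its $p$th absolute moment converges to $\gamma(K)^p$. Weak convergence together with convergence of $p$th absolute moments is equivalent to convergence in $d_p$ [5, Lemma 8.3]. So both laws tend to $G$ in $d_p$, which proves (5).

We turn to coverage. Put $\hat R=\hat r_{\hat h}(x)-r(x)$. By Lemma 5 there is a sequence $\delta_n\to0$ such that

$$P\{|\hat R/\nu-X_0|>\delta_n\}\to0,\qquad\frac1L\#\{t\in\mathcal T:|R_t/\nu-X_t|>\delta_n\}\to_P0 .$$

By Lemma 6, only a fraction $o_P(1)$ of the lags satisfy $|X_t-X_0|\le2\delta_n$. Hence, for all but a fraction $o_P(1)$ of the lags, $R_t-\hat R$ and $X_t-X_0$ are nonzero and have the same sign.

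Let $\Pi$ be the rank of $X_0$ among $(X_t)_{t\in\mathcal T}$, with ties broken by position. We have shown that

$$G^*(\hat R)=\Pi/L+o_P(1),\qquad G^*(\hat R-)=\Pi/L+o_P(1).$$

Now $X_0$ is the $U$th coordinate of the vector in (16), and that vector is independent of $U$. So $\Pi$ is exactly uniform on $\{1,\dots,L\}$, as in [4]. For every $\beta\in(0,1)$ it follows that

$$P\{\hat R<q^*(\beta)\}=P\{G^*(\hat R)<\beta\}\to\beta,\qquad P\{\hat R\le q^*(\beta)\}=P\{G^*(\hat R-)<\beta\}\to\beta .$$

This gives the coverage statements. Finally, Lemma 5 and $\|X_t\|_p\le C$ give $L^{-1}\sum_{t\in\mathcal T}|R_t|=O_P(\tau_n)$. Markov's inequality for $G^*$ then gives $q^*(\beta)=O_P(\tau_n)$. $\square$

PROOF OF THEOREM 3: By (10), $b_nh\to0$. Also $\omega(2g)\le2\omega(g)$. Lemma 1 and (14) give

$$\|\hat r_{b_n\hat h}-r\|_I=O_P\{(b_nh)^k\omega(b_nh)+1/n+v(b_nnh)\}.$$

This is $o_P(\tau_n)$ by (7), (9) and (10), so Lemma 5 applies.

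The coverage argument for Theorem 2 used only (16) and the conclusions of Lemmas 5 and 6. Lemma 6 holds under (8), which proves (a).

For (b), the laws of $X_0$ are tight because $\|X_0\|_p\le C$. Repeat the subsequence argument for (5), using Lemma 4(a) alone and omitting the moments. $\square$

PROOF OF PROPOSITION 1: Fix $\beta\in(1/2,1-\alpha)$, and let

$$\mathcal F_m=\{r\in C^k[0,1]:\ P_r\{r(x)\in\mathcal C_n'\}\ge\beta\text{ for all }n\ge m\}.$$

For fixed $n$, the law $P_r$ is continuous in $r$ in total variation. Since $\mathcal C_n'$ is closed, the coverage probability is upper semicontinuous in $r$. So the sets $\mathcal F_m$ are closed, and they cover the Banach space $C^k[0,1]$. By Baire's theorem, one of them contains a ball about some $r_0$.

Let $h=n^{-(1-H)/(k+1-H)}$, so that $h^k=(nh)^{H-1}$. Take a smooth, compactly supported $\chi$ with $\chi(0)=1$, and put $\chi_n(u)=\delta h^k\chi((u-x)/h)$. For small $\delta$, the function $r_0+\chi_n$ lies in the ball for all $n$.

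The vector $\mathbf b=(\chi_n(x_i))_{i\le n}$ has $\ell^1$ norm at most $C\delta h^knh$ and total variation at most $C\delta h^k$. Its Fourier transform therefore satisfies $|\hat{\mathbf b}(\theta)|\le C\delta h^k\min(nh,1/|\theta|)$ on $[-\pi,\pi]$. On that interval the spectral density of the errors is at least $c|\theta|^{1-2H}$. If $\Sigma$ is their covariance matrix, Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbf b^T\Sigma^{-1}\mathbf b=\sup_{\mathbf u\ne0}\frac{(\mathbf u^T\mathbf b)^2}{\mathbf u^T\Sigma\mathbf u}\le C\int_{-\pi}^\pi|\hat{\mathbf b}(\theta)|^2|\theta|^{2H-1}d\theta\le C\delta^2h^{2k}(nh)^{2-2H}=C\delta^2 .$$

By Pinsker's inequality, $P_{r_0}$ and $P_{r_0+\chi_n}$ are within $C\delta$ in total variation. So for large $n$, the interval $\mathcal C_n'$ contains both $r_0(x)$ and $r_0(x)+\delta h^k$ with $P_{r_0}$-probability at least $2\beta-1-C\delta$. This is positive for small $\delta$. $\square$

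PROOF OF PROPOSITION 2: Fix a block statistic and put $z_0=\max_l|u_l|$. For $z\ge z_0$,

$$\Big\|\Lambda_N(\lfloor Nz\rfloor)-\sum_lc_l\{W_{N,0}(z+u_l)-W_{N,0}(z)\}\Big\|_p\le C/a(N)\to0 .$$

So if $W_{N,0}$ converges to $W$, then the finite-dimensional distributions of $\Lambda_N(\lfloor Nz\rfloor)$, $z\ge z_0$, converge to those of $\Lambda(z)=\sum_lc_l\{W(z+u_l)-W(z)\}$. This limit is stationary, and it is continuous in probability by (9).

(a) In the first case, $\|W_{N,0}(u)-W_{N,0}(u')\|_2\to|u-u'|^H$ for all $u,u'$, and polarization gives convergence of all covariances. In the second case, $\Lambda_N(0)$ converges in law to $\Lambda(z_0)$, and its $p$th powers are uniformly integrable.

(b) Let $\varsigma(N,M)$ be the standard deviation of $M^{-1}\sum_{t=1}^M\psi(\Lambda_N(t))$. The variable $\Lambda_N(t)$ depends only on the $\xi_{t+j}$ with $|j|\le CN$. If $(\xi_i)$ has strong mixing coefficients $\alpha_j\to0$, the covariance inequality for bounded variables gives $\varsigma(N,M)^2\le C(N/M+\alpha_{\lfloor N\rfloor})\to0$.

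In the second case, pass to a subsequence along which $W_{N,0}$ converges to a process with ergodic increments. For fixed $T$, splitting the sum into blocks gives

$$\varsigma(N,M)\le\varsigma(N,\lfloor TN\rfloor)+CTN/M .$$

By stationarity and bounded convergence,

$$\varsigma(N,\lfloor TN\rfloor)^2\to\frac1{T^2}\iint_{[z_0,z_0+T]^2}\operatorname{cov}\{\psi(\Lambda(z)),\psi(\Lambda(z'))\}\,dz\,dz' .$$

The mean ergodic theorem shows that the right side tends to zero as $T\to\infty$. Hence $\varsigma(N,M)\to0$. $\square$
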